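# Random Boosting Makes Incremental PCA Robust

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a single-pass algorithm can handle outlier-resistant error measures with as few stored vectors, up to a constant, as Frequent Directions needs for the squared error. The algorithm multiplies each column of an $m$-by-$n$ matrix by an independent heavy-tailed scalar and passes it to Frequent Directions. For every $0<p<2$ and every stream fixed in advance, the span of a sketch with $O(\bar k/\varepsilon)$ columns contains, with probability $0.9$, a subspace of dimension at most $\bar k$ whose sum of $p$th powers of distances to the columns is within $1+\varepsilon$ of optimal. The guarantee extends to $\bar k$-median clustering. It also extends to the Huber, Cauchy and Tukey losses, given a constant-factor estimate of the optimum or an extra $O(\log n)$ factor in expected memory. For fixed $p$, an auxiliary sketch and an exhaustive final search produce the subspace itself from $O(m\bar k/\varepsilon)+\mathrm{poly}(\bar k/\varepsilon)$ stored real numbers. We prove that this task requires $\Omega(m\bar k/\varepsilon)$ bits when $\varepsilon$ is small and $m$ is large relative to $\bar k/\varepsilon$.

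**Keywords:** Principal Components Analysis, Streaming Algorithms, Frequent Directions, Outliers

## 1 Introduction

Incremental principal components analysis (IPCA) reads the columns $a_1,\dots,a_n$ of a matrix $A\in\mathbb R^{m\times n}$ once and maintains a small sketch $B\in\mathbb R^{m\times k}$. The goal is for the span of $B$ to capture a subspace of dimension $\bar k\le k$ near which the data lie. Halpern and Toledo [11] pose this problem for data that contain both noise and outliers. They describe IPCA algorithms by a filter and a reweighter, and they judge a sketch by how well it reconstructs the target subspace. They also propose filters that randomly *boost* part of an incoming column. These filters perform well in their experiments, but come with no guarantee.

When outliers are present, the dominant singular subspace is the wrong target, because a single long column can determine it. The standard remedy is to minimize
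$$\sum_{i=1}^n \operatorname{dist}(a_i,S)^p,\qquad 0<p<2,$$
over subspaces $S$ of dimension at most $\bar k$. This is the *$\ell_p$ subspace approximation* problem. Other slowly growing losses are used for the same purpose.

For $p=2$ the memory requirement is understood. Frequent Directions achieves a factor $1+\varepsilon$ with $O(\bar k/\varepsilon)$ stored vectors [9,17], and $\Omega(m\bar k/\varepsilon)$ bits are necessary [25]. For $p<2$, all the single-pass $(1+\varepsilon)$-algorithms that we know of store at least on the order of $\bar k/\varepsilon^2$ vectors, usually with additional logarithmic factors.

We show that $O(\bar k/\varepsilon)$ vectors suffice for every $p<2$, and that random boosting achieves this. Our filter has no state. It multiplies the whole column by a random number that does not depend on the data.

Throughout, the matrix and the order of its columns are arbitrary but independent of the algorithm's random choices. Upper bounds assume exact arithmetic and count real numbers, whereas the lower bound counts bits. A subscript $p$ in $O_p$ or $\Omega_p$ marks a constant that depends on $p$.

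The paper makes five contributions: (1) we prove that boosted Frequent Directions with $O(\bar k/\varepsilon)$ columns spans a $(1+\varepsilon)$-optimal solution for every $\ell_p$ loss with $p<2$, both for subspaces and for other shapes, such as sets of $\bar k$ centers; (2) we give a sketch, larger by a logarithmic factor, that does the same for a broad class of concave losses without knowing the loss; (3) we give an oblivious linear sketch with $O(\bar k/\varepsilon)$ columns for the $\ell_p$ losses; (4) we show how to extract the solution from the span for $\ell_p$ subspace approximation and for $\bar k$-median; and (5) we prove that the resulting memory bound for $\ell_p$ subspace approximation is optimal, up to the word size, for fixed $p$, small $\varepsilon$ and large $m$.

## 2 A Framework for Boosted IPCA

In the framework of [11], a filter $f$ maps the incoming column to a vector $w$. The algorithm computes the singular values $s_1\ge\dots\ge s_{k+1}$ of $[\,B\;\;w\,]$, keeps the $k$ leading left singular vectors, and scales them by the output of a reweighter $g$. We start from $B=0$ and use
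$$f(a_i)=\sqrt{\omega_i}\,a_i,\qquad g(s)=\sqrt{s_{1:k}^2-s_{k+1}^2}.$$
This is Frequent Directions applied to $A_\omega=A\operatorname{diag}(\sqrt\omega)$. We call the scalars $\omega_i\ge0$ *boosts*.

We write $P_V$ for the orthogonal projector onto a subspace $V$. We need only one property of the reweighter.

**Lemma 1** ([9,17]). *Let $V$ be the span of the $k$-column Frequent Directions sketch of a matrix $W$. For every subspace $F$ of dimension at most $k$,*
$$\|(I-P_V)W\|_2^2\le\frac{\|(I-P_F)W\|_F^2}{k+1-\dim F}.$$

*Proof.* Each step removes from the Gram matrix $s_{k+1}^2$ times a projector of rank $k+1$. Let $\Delta$ be the sum of these numbers and let $D=WW^T-BB^T$. Then $0\preceq D\preceq\Delta I$, $D\preceq WW^T$, and $\operatorname{tr}D=(k+1)\Delta$. The left side of the claim is therefore at most $\Delta$. Splitting the trace over $F$ and $F^\perp$ gives $(k+1)\Delta\le\Delta\dim F+\|(I-P_F)W\|_F^2$. ∎

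We express losses as functions of the *squared* distance. A *robust loss* is a continuous, concave, nondecreasing function $\varphi$ on $[0,\infty)$, not identically zero, with $\varphi(0)=0$ and $\varphi(t)/t\to0$ as $t\to\infty$. Examples are the $\ell_p$ loss $t^{p/2}$ for $0<p<2$, the Cauchy loss $\log(1+t)$, the truncated quadratic $\min(1,t)$, and the losses of Huber and Tukey.

Every robust loss is a mixture of truncated quadratics,
$$\varphi(t)=\int_0^\infty\min(1,ut)\,\nu(du).\tag{1}$$
Indeed, $\varphi(t)=\int\min(t,s)\,(-d\varphi'(s))$, and $\nu$ is the image of the measure $-s\,d\varphi'(s)$ under $s\mapsto1/s$.

For $\eta>0$, let $\mathcal D(\varphi,\eta)$ be the law of the sum of the points of a Poisson process with intensity $\eta\nu$. The sum is finite almost surely, because $\int\min(1,u)\,d\nu=\varphi(1)<\infty$. Since $\min(1,\cdot)$ is subadditive, a boost $\omega\sim\mathcal D(\varphi,\eta)$ satisfies
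$$\mathbb E\min(1,\omega t)\le\eta\varphi(t).\tag{2}$$

For the $\ell_p$ loss, put $q=p/2$. Then $\nu(du)=q(1-q)u^{-1-q}\,du$, and
$$\mathbb E\,e^{-t\omega}=\exp\bigl(-\eta\,\Gamma(2-q)\,t^q\bigr).$$
Thus $\omega$ is a positive $q$-stable variable, and $\eta$ affects only its scale.

The ingredients of this construction have appeared in other settings. Stable variables were introduced to sketching by Indyk [12]. Mixtures of capped functions are used by Cohen and Geri [4], and general Lévy processes by Pettie and Wang [21], to sketch frequency statistics.

## 3 Robust Error Metrics and a Lower Bound

A *shape family of rank $\bar k$* is a family $\mathcal S$ of nonempty closed subsets of $\mathbb R^m$ with two properties. Each member spans at most $\bar k$ dimensions, and $LS\in\mathcal S$ for every $S\in\mathcal S$ and every $m$-by-$m$ matrix $L$. The subspaces of dimension at most $\bar k$ form such a family. So do the sets of at most $\bar k$ points, and the unions of at most $j$ affine flats of dimension at most $d$, with $\bar k=j(d+1)$. We define
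$$\operatorname{cost}(S)=\sum_i\varphi\bigl(\operatorname{dist}(a_i,S)^2\bigr),\qquad \mathrm{OPT}=\min_{S\in\mathcal S}\operatorname{cost}(S).$$
We always assume that the minimum is attained, as it is for subspaces and for point sets. Point sets with $\varphi(t)=\sqrt t$ give the $\bar k$-median problem.

Fix an optimal shape $S^*$. Let $x_i$ be a point of $S^*$ nearest to $a_i$, and let $r_i=a_i-x_i$. Because $LS^*\in\mathcal S$,
$$\sum_i\varphi(\|a_i-Lx_i\|^2)\ \ge\ \sum_i\varphi(\|r_i\|^2)=\mathrm{OPT}\qquad\text{for every matrix }L.\tag{3}$$
We measure a subspace $V$ by its *robust reconstruction error*
$$R(V)=\sum_i\Bigl[\varphi\bigl(\|r_i\|^2+\operatorname{dist}(x_i,V)^2\bigr)-\varphi\bigl(\|r_i\|^2\bigr)\Bigr].$$
For subspaces and the squared loss, this formula gives $\|(I-P_V)A_{\bar k}\|_F^2$, where $A_{\bar k}$ is the truncated SVD. That is the squared numerator of the reconstruction metric of [11]. The next lemma shows that a small reconstruction error forces $V$ to contain a good solution.

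**Lemma 2.** *For every subspace $V$, $\operatorname{cost}(P_VS^*)\le\mathrm{OPT}+2R(V)$.*

*Proof.* Let $y_i=(I-P_V)x_i$. Concavity and the parallelogram law give
$$\varphi(\|r_i+y_i\|^2)+\varphi(\|r_i-y_i\|^2)\le2\varphi(\|r_i\|^2+\|y_i\|^2).$$
Sum over $i$. The first terms sum to at least $\operatorname{cost}(P_VS^*)$, since $r_i+y_i=a_i-P_Vx_i$. The second terms sum to at least $\mathrm{OPT}$, by (3) with $L=2I-P_V$. The right sides sum to $2\,\mathrm{OPT}+2R(V)$. ∎

Small spanning sets for $\ell_p$ subspace approximation have long been known to exist. Shyamalkumar and Varadarajan [22] showed that $\tilde O(\bar k/\varepsilon)$ columns suffice for $p\ge1$. Clarkson and Woodruff [3] find $\mathrm{poly}(\bar k/\varepsilon)$ spanning columns efficiently, and Sohler and Woodruff [23] construct a subspace of dimension $\mathrm{poly}(\bar k/\varepsilon)$ that serves general shapes. These constructions are not single-pass.

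In a single pass, Levin, Sevekari and Woodruff [16] solve the case $p=1$ with $m\cdot\mathrm{poly}(\bar k\log(mn)/\varepsilon)$ memory. Esfandiari et al. [7] rescale the columns by random scalars, as we do, and obtain an approximation factor polynomial in $\bar k$ and in logarithms.

The best $(1+\varepsilon)$ bounds come from strong coresets, which are weighted subsets that preserve the cost of every candidate. Woodruff and Yasuda [26] maintain one with $\tilde O(\bar k\varepsilon^{-4/p})$ columns for $1\le p<2$, and Lin, Mirrokni and Woodruff [18] give nearly optimal constructions. This route cannot reach $\bar k/\varepsilon$, because already for $p=1$ a strong coreset needs $\tilde\Omega(\bar k/\varepsilon^2)$ columns (see [26]). Coreset-based streaming algorithms for $\bar k$-median [2,6] face a similar barrier [5].

Some filtering is necessary. Consider the columns $\sqrt{2N}e_1,\dots,\sqrt{2N}e_k$ followed by $N$ copies of $e_{k+1}$. Plain Frequent Directions returns $\operatorname{span}(e_1,\dots,e_k)$, and so does the exact rank-$k$ SVD. This subspace has $\ell_p$ cost $N$, whereas the line through $e_{k+1}$ costs $k(2N)^{p/2}$. The ratio is unbounded as $N$ grows.

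The following theorem limits what any algorithm can achieve. It extends the bound that Woodruff [25] proved for $p=2$.

**Theorem 1.** *For each $0<p<2$ there are constants $c_p,C_p>0$ with the following property. Let $\varepsilon\le c_p$ and $m\ge C_p\bar k/\varepsilon$. Any randomized single-pass algorithm that, on every input, returns with probability at least $2/3$ a subspace of dimension at most $\bar k$ and of $\ell_p$ cost at most $(1+\varepsilon)\mathrm{OPT}$ stores $\Omega_p(m\bar k/\varepsilon)$ bits.*

*Proof.* Put $\kappa=(1-2^{-p/2})/2$, $c_p=\kappa/4$, $J=\lfloor\kappa/(4\varepsilon)\rfloor$, $N=J\bar k$ and $d=m-N$. Let $y_1,\dots,y_N$ be supported on the last $d$ coordinates, with independent uniform entries $\pm d^{-1/2}$. Let $Y=[\,y_1\cdots y_N\,]$. If $C_p$ is large enough, then $d\ge m/2$, and $\|Y\|_2^2\le1+\kappa/4$ with probability at least $5/6$ [24, Theorem 4.6.1].

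Partition $\{1,\dots,N\}$ into $J$ blocks of size $\bar k$. The stream starts with the unit vectors $a_j=(e_j+y_j)/\sqrt2$ for $j\le N$. It ends with the vectors $2^{-1/p}e_j$ for $j$ in one block $K$.

The zero subspace costs $N+\bar k/2$. Define the *gain* of a subspace as this number minus its cost. The span of $\{a_j:j\in K\}$ is within distance $2^{-1/2}$ of $e_j$ for each $j\in K$, so its gain is at least $(1+\kappa)\bar k$. In particular $\mathrm{OPT}\le N$. A $(1+\varepsilon)$-optimal subspace therefore has gain at least
$$(1+\kappa)\bar k-\varepsilon N\ge(1+3\kappa/4)\bar k.$$

Let $P$ be the projector onto such a subspace. Since $(1-t)^{p/2}\ge1-t$ on $[0,1]$, its gain is at most
$$\sum_{j\le N}\|Pa_j\|^2+\frac12\sum_{j\in K}\|Pe_j\|^2\ \le\ \sum_{j\le N}\bigl(\|Pe_j\|^2+\|Py_j\|^2\bigr)+\sum_{j\in K}\langle Pe_j,y_j\rangle.$$
The first sum on the right is at most $\bar k\max(1,\|Y\|_2^2)$. Hence, for each block $K$, with probability at least $1/2$ the output satisfies
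$$\sum_{j\in K}\langle Pe_j,y_j\rangle\ge\kappa\bar k/2.\tag{4}$$

Fix the algorithm's random choices so that the expected number of blocks satisfying (4) is at least $J/2$. Then, with probability at least $1/3$ over $Y$, at least $J/4$ blocks satisfy (4).

The memory state after the first $N$ columns determines the output for every block. Fix a state and a set of $J'\ge J/4$ blocks. The vectors $Pe_j$ are then fixed and have norm at most 1. By Hoeffding's inequality, applied to the sum of (4) over these blocks, all of them satisfy (4) with probability at most
$$\exp(-\kappa^2\bar kJ'd/8)\le\exp(-\kappa^2Nd/32).$$
If the state has $b$ bits, a union bound gives $1/3\le2^{b+J}\exp(-\kappa^2Nd/32)$. Thus $b\ge\kappa^2Nd/32-J-2=\Omega_p(m\bar k/\varepsilon)$. ∎

## 4 New Algorithms

In this section $\mathcal S$ is any shape family of rank $\bar k$ whose optimum is attained, and $\varepsilon,\delta\in(0,1)$. The algorithms do not need to know the family. The proofs are in Section 5.

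The first algorithm, *Boosted Frequent Directions*, is the method of Section 2 with independent boosts. It returns $V=\operatorname{span}(B)$.

**Theorem 2.** *Let $k\ge100\,\bar k/(\varepsilon\delta)$.*

*(a) For the $\ell_p$ loss with $0<p<2$, use standard positive $(p/2)$-stable boosts. With probability at least $1-\delta$,*
$$R(V)\le\tfrac\varepsilon2\,\mathrm{OPT}\qquad\text{and}\qquad\operatorname{cost}(P_VS^*)\le(1+\varepsilon)\,\mathrm{OPT}.$$

*(b) For any robust loss and any known $E>0$ with $E\ge\mathrm{OPT}$, use boosts from $\mathcal D(\varphi,\eta)$ with $\eta=(k-\bar k)/(2E)$. With probability at least $1-\delta$,*
$$R(V)\le\tfrac\varepsilon2E\qquad\text{and}\qquad\operatorname{cost}(P_VS^*)\le\mathrm{OPT}+\varepsilon E.$$

In part (a) the algorithm depends only on $p$ and $k$, and the constant does not depend on $p$. Since $P_VS^*\subseteq V$, the subspace $V$ itself costs at most $(1+\varepsilon)\mathrm{OPT}$. A user who accepts $k$ components therefore needs no further processing. The function $R$ does not increase when $V$ grows, so adding the spans of independent runs reduces the dependence on $\delta$ to $O(\log(2/\delta))$.

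The second algorithm, *Layered Frequent Directions*, needs neither the loss nor an estimate of the optimum. It assigns each column independently to layer $j\ge0$ with probability $2^{-j-1}$, in the manner of the subsampling hierarchies of Indyk and Woodruff [13]. Each layer runs plain Frequent Directions with $k$ columns. The output $V$ is the sum of the spans of all the layers.

**Theorem 3.** *Layered Frequent Directions stores $O(k\log(2+n/k))$ vectors in expectation. Let $k\ge200\,\bar k/(\varepsilon\delta)$. For each robust loss and each shape family of rank $\bar k$, chosen independently of the layers, with probability at least $1-\delta$ we have $R(V)\le\frac\varepsilon2\mathrm{OPT}$ and $\operatorname{cost}(P_VS^*)\le(1+\varepsilon)\mathrm{OPT}$.*

The third algorithm replaces Frequent Directions by a Gaussian range finder. The resulting sketch is linear in $A$.

**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $0<p<2$, let the boosts be standard positive $(p/2)$-stable variables, and let $\Omega$ be an independent standard Gaussian matrix with $n$ rows and at least $C\bar k/\varepsilon$ columns. For the $\ell_p$ loss, the range $V$ of $A\operatorname{diag}(\sqrt\omega)\,\Omega$ satisfies $\operatorname{cost}(P_VS^*)\le(1+\varepsilon)\mathrm{OPT}$ with probability at least $0.9$.*

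## 5 A Leave-One-Out Analysis

All three theorems follow from one inequality. It says that any subspace that captures the boosted matrix in the 2-norm also reconstructs the robust optimum.

**Lemma 3.** *Let $\varphi$ be a robust loss, let $\eta>0$, and let the boosts be independent with law $\mathcal D(\varphi,\eta)$. Then*
$$\Xi=\sup_V\frac{\eta\,R(V)}{\max\{1,\|(I-P_V)A_\omega\|_2^2\}}\qquad\text{satisfies}\qquad\mathbb E\,\Xi\le12\,\bar k,$$
*where the supremum is over all subspaces of $\mathbb R^m$.*

The proof treats the Poisson points behind the boosts as a random sample and regresses $r_i$ on $x_i$ over this sample. If the fit were large, it would improve on $S^*$, which (3) forbids. We pass between the sample and the full data through leave-one-out identities, as in the analyses of regression by Forster and Warmuth [8] and by Mourtada, Vaškevičius and Zhivotovskiy [19]. No matrix concentration inequality is used, which is why no logarithm appears.

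*Proof.* Generate the boosts from a Poisson process on pairs $z=(i,u)$. Its intensity $\mu$ is the product of the counting measure on $\{1,\dots,n\}$ and $\eta\nu$, and $\omega_i$ is the sum of the values $u$ with index $i$. Write $a_z=\sqrt u\,a_i$, and define $x_z$ and $r_z$ in the same way. By (1), any vectors $v_1,\dots,v_n$ satisfy
$$\eta\sum_i\varphi(\|v_i\|^2)=\int\min(1,u\|v_i\|^2)\,d\mu(i,u).\tag{5}$$

Let $\mathcal I=\{z:\|r_z\|\le1\}$, which is a deterministic set. Let $\mathcal N$ be the multiset of points of the process that lie in $\mathcal I$. The Mecke equation [15, Chapter 4] states that, for every nonnegative measurable $F$,
$$\mathbb E\int_{\mathcal I}F(z,\mathcal N)\,d\mu(z)=\mathbb E\sum_{z\in\mathcal N}F(z,\mathcal N-z),\tag{6}$$
where $\mathcal N-z$ omits one copy of $z$.

*Step 1: the regression.* Define
$$G=\sum_{z\in\mathcal N}x_zx_z^T,\qquad M=\Bigl(\sum_{z\in\mathcal N}r_zx_z^T\Bigr)G^+,\qquad\tau=\sum_{z\in\mathcal N}\|Mx_z\|^2.$$
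These sums converge absolutely, because every $\omega_i$ is finite. Let $\lambda(x)=x^TG^+x$ for $x\in\operatorname{range}(G)$, and let $\lambda(x)=\infty$ otherwise.

For $z\in\mathcal N$, the leverage $h_z=\lambda(x_z)$ lies in $[0,1]$, and
$$\sum_{z\in\mathcal N}h_z=\operatorname{rank}G\le\bar k.\tag{7}$$
The normal equations $\sum_z(r_z-Mx_z)x_z^T=0$ give
$$\sum_{z\in\mathcal N}\|r_z-Mx_z\|^2=\sum_{z\in\mathcal N}\|r_z\|^2-\tau.\tag{8}$$

A subscript $-z$ marks a quantity computed from $\mathcal N-z$. Suppose that $h_z<1$. Then $G\succeq G_{-z}\succeq(1-h_z)G$, so the two matrices have the same range. Also $G_{-z}G^+x_z=(1-h_z)x_z$, so $G_{-z}^+x_z=G^+x_z/(1-h_z)$. It follows that
$$\lambda_{-z}(x_z)=\frac{h_z}{1-h_z},\qquad M_{-z}x_z=\frac{Mx_z-h_zr_z}{1-h_z},\qquad r_z-M_{-z}x_z=\frac{r_z-Mx_z}{1-h_z}.\tag{9}$$

*Step 2: the fit is small.* Apply (3) with $L=I+M$, and rewrite both sides using (5). Outside $\mathcal I$ the integrand of $\eta\,\mathrm{OPT}$ already has its largest possible value, 1. Hence every realization satisfies
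$$\int_{\mathcal I}\|r_z\|^2\,d\mu\le\int_{\mathcal I}\min(1,\|r_z-Mx_z\|^2)\,d\mu.\tag{10}$$

For $z\in\mathcal N$, let $b_z=\min(1,\|r_z-M_{-z}x_z\|^2)$. If $h_z<1$, then (9) gives $(1-h_z)^2b_z\le\|r_z-Mx_z\|^2$. Since $b_z\le1$, we obtain
$$b_z\le\|r_z-Mx_z\|^2+2h_z.$$
This inequality also holds when $h_z=1$. Take expectations in (10) and use (6), (7) and (8):
$$\int_{\mathcal I}\|r_z\|^2\,d\mu\ \le\ \mathbb E\sum_{z\in\mathcal N}b_z\ \le\ \int_{\mathcal I}\|r_z\|^2\,d\mu-\mathbb E\tau+2\bar k.$$
The integral is at most $\eta\,\mathrm{OPT}<\infty$, so
$$\mathbb E\tau\le2\bar k.\tag{11}$$

*Step 3: a bound that holds for all $V$.* Fix $V$ and let $\Delta=\max\{1,\|(I-P_V)A_\omega\|_2^2\}$. For $x\in\operatorname{range}(G)$, the coefficients $c_z=x_z^TG^+x$ satisfy
$$\sum_{z\in\mathcal N}c_za_z=x+Mx,\qquad\sum_{z\in\mathcal N}c_z^2=\lambda(x).$$
We have $\sum_{z\in\mathcal N}a_za_z^T\preceq A_\omega A_\omega^T$. By the Cauchy–Schwarz inequality, $|\langle v,x+Mx\rangle|\le\sqrt{\Delta\lambda(x)}$ for every unit vector $v\perp V$. Therefore
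$$\operatorname{dist}(x,V)\le\sqrt\Delta\,\bigl(\|Mx\|+\sqrt{\lambda(x)}\bigr).$$
The same inequality holds trivially for $x\notin\operatorname{range}(G)$.

Write $\eta R(V)$ as an integral using (5). The integrand vanishes outside $\mathcal I$, and on $\mathcal I$ it is at most $\min(1,\operatorname{dist}(x_z,V)^2)$. Dividing by $\Delta\ge1$ and taking the supremum over $V$ gives
$$\Xi\le\int_{\mathcal I}\min\bigl(1,\|Mx_z\|+\sqrt{\lambda(x_z)}\bigr)^2\,d\mu.$$

*Step 4: the expectation.* By (6), $\mathbb E\,\Xi\le\mathbb E\sum_{z\in\mathcal N}t_z^2$, where
$$t_z=\min\bigl(1,\|M_{-z}x_z\|+\sqrt{\lambda_{-z}(x_z)}\bigr).$$
If $h_z\le1/4$, then (9) and $\|r_z\|\le1$ give $(1-h_z)t_z\le\|Mx_z\|+h_z+\sqrt{h_z}$. Since $t_z\le1$,
$$t_z\le\|Mx_z\|+2h_z+\sqrt{h_z}\le\|Mx_z\|+2\sqrt{h_z}.$$
If $h_z>1/4$, then $t_z\le1\le2\sqrt{h_z}$, so the final bound holds for every $z$. Minkowski's inequality, (7) and (11) now give
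$$\mathbb E\,\Xi\le\bigl(\sqrt{2\bar k}+2\sqrt{\bar k}\bigr)^2\le12\,\bar k.\qquad∎$$

It remains to bound $\|(I-P_V)A_\omega\|_2$ for each algorithm. Put $K=k-\bar k$. If $T$ is a sum of independent $[0,1]$-valued variables with $\mathbb ET\le K/2$, then $\mathbb E\,2^T\le e^{K/2}$, and hence
$$\Pr[T>K]\le e^{-K/6}.\tag{12}$$

*Proof of Theorem 2.* We start with (b), where $K\ge99\,\bar k/(\varepsilon\delta)$. Let
$$T=\sum_i\min(1,\omega_i\|r_i\|^2).$$
By (2), $\mathbb ET\le\eta\,\mathrm{OPT}\le K/2$. By (12), Lemma 3 and Markov's inequality, with probability at least $1-\delta$ we have both
$$T\le K\qquad\text{and}\qquad\Xi\le24\,\bar k/\delta.\tag{13}$$

Assume (13), and let $o$ be the number of indices with $\omega_i\|r_i\|^2>1$. Let $F$ be spanned by $S^*$ and these $o$ columns. Then
$$\dim F\le\bar k+o\le k,\qquad\|(I-P_F)A_\omega\|_F^2\le T-o\le K-o.\tag{14}$$
Lemma 1 gives $\|(I-P_V)A_\omega\|_2^2\le1$. Therefore
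$$R(V)\le\frac\Xi\eta\le\frac{48\,\bar kE}{\delta K}\le\frac\varepsilon2E,$$
and Lemma 2 gives the bound on the cost.

For (a), multiplying all the boosts by a common positive factor does not change $V$. For the $\ell_p$ loss, the law of $V$ is thus the same for every $\eta$. If $\mathrm{OPT}>0$, we may apply (b) with $E=\mathrm{OPT}$. If $\mathrm{OPT}=0$, then $A$ has rank at most $\bar k$. The boosts are positive, so $V$ contains every column and $R(V)=0$. ∎

*Proof of Theorem 3.* The expected number of stored vectors is at most
$$\sum_{j\ge0}\min(k,n2^{-j-1})=O(k\log(2+n/k)).$$
If $\mathrm{OPT}=0$, every layer is sketched exactly and $R(V)=0$. Otherwise put $\eta=K/(4\,\mathrm{OPT})$. We introduce boosts for the analysis only.

Let $Q$ be a nonincreasing function on $(0,1)$ such that $Q(\xi)\sim\mathcal D(\varphi,\eta)$ for uniform $\xi$. Generate the layers from independent uniform variables $\xi_i$, placing column $i$ in layer $j(i)=j$ when $2^{-j-1}<\xi_i\le2^{-j}$. Set $\omega_i=Q(\xi_i)$ and $W_j=Q(2^{-j-1})$. Then
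$$\omega_i\le W_{j(i)}\le Q(\xi_i/2).$$
Let $T=\sum_i\min(1,W_{j(i)}\|r_i\|^2)$. The density of $\xi_i/2$ is at most 2, so (2) gives $\mathbb ET\le2\eta\,\mathrm{OPT}=K/2$. Thus (13) holds for this $T$ with probability at least $1-\delta$. Assume that it does.

Let $A^{(j)}$ consist of the columns in layer $j$. Let $o_j$ count those with $W_j\|r_i\|^2>1$, and let $y_j$ be the sum of $W_j\|r_i\|^2$ over the others. With $o=\sum_jo_j$, we have $o+\sum_jy_j=T\le K$. Apply Lemma 1 in each layer, with $F$ spanned by $S^*$ and the $o_j$ exceptional columns. This gives
$$\|(I-P_V)A_\omega\|_2^2\le\sum_jW_j\|(I-P_V)A^{(j)}\|_2^2\le\sum_j\frac{y_j}{K+1-o_j}\le\frac{K-o}{K+1-o}\le1.$$
Hence $R(V)\le\Xi/\eta\le96\,\bar k\,\mathrm{OPT}/(\delta K)\le\frac\varepsilon2\mathrm{OPT}$, and Lemma 2 applies. ∎

*Proof of Theorem 4.* If $\mathrm{OPT}=0$, then $V$ contains every column almost surely. Otherwise choose $k$ as in Theorem 2, with $\delta=0.05$ and with $\varepsilon'=10^{-4}\varepsilon$ in place of $\varepsilon$. Rescale the boosts so that $\eta=K/(2\,\mathrm{OPT})$. Additional columns of $\Omega$ cannot increase $R(V)$, so it suffices to treat $4k$ columns.

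The event (13) has probability at least $0.95$. On this event, (14) shows that the singular values of $A_\omega$ satisfy $\sum_{i>k}\sigma_i^2\le k$, and hence $\sigma_{2k+1}\le1$.

If $4k\ge\min(m,n)$, then $V=\operatorname{range}(A_\omega)$ almost surely. Otherwise we use the bound of Halko, Martinsson and Tropp [10, Theorem 10.6], with target rank $2k$ and oversampling $2k$:
$$\mathbb E_\Omega\|(I-P_V)A_\omega\|_2\le\Bigl(1+\sqrt{\tfrac{2k}{2k-1}}\Bigr)\sigma_{2k+1}+\frac{e\sqrt{4k}}{2k}\Bigl(\sum_{i>2k}\sigma_i^2\Bigr)^{1/2}\le5.$$
The norm is therefore at most 100 with conditional probability at least $0.95$. In that case $R(V)\le10^4\,\Xi/\eta\le\frac\varepsilon2\mathrm{OPT}$, and Lemma 2 applies. ∎

## 6 Implementation and Extraction of the Solution

Our filter only rescales a column, so every implementation of Frequent Directions applies unchanged. The QR-based implementation of [11] takes $O(mk+k^3)$ operations per column. A positive stable boost can be generated from one uniform and one exponential variable [14]. The layered algorithm updates just one sketch per column.

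To return a shape of rank $\bar k$, we must also compare the candidates inside $V$. We do so with an independent sketch of the data in low dimension. Let $\Pi\in\mathbb R^{m'\times m}$ have one nonzero entry per column, a random sign in a random row, with all choices independent. It takes $O(m)$ words to store. For any matrix $W$ with $d$ orthonormal columns [20],
$$\mathbb E\|W^T\Pi^T\Pi W-I\|_F^2\le(d^2+d)/m'.\tag{15}$$

**Lemma 4.** *Let $\varphi$ be a robust loss, let $\varepsilon\in(0,1)$, and let $V$ be a fixed subspace of dimension at most $k$. For a suitable $m'=O(k^2/\varepsilon^2)$, with probability at least $0.95$, every nonempty $S\subseteq V$ satisfies*
$$\Bigl|\sum_i\varphi\bigl(\operatorname{dist}(\Pi a_i,\Pi S)^2\bigr)-\operatorname{cost}(S)\Bigr|\le\varepsilon\operatorname{cost}(S).$$

*Proof.* Put $\beta=\varepsilon/121$ and $m'=\lceil(k+1)(k+2)/\beta^2\rceil$. Let $\delta_0$ and $\delta_i$ be the Frobenius norms in (15) for bases of $V$ and of $V+\operatorname{span}(a_i)$. Define
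$$t_i=(I-P_V)a_i,\qquad\theta=\delta_0+\beta,\qquad\gamma_i=\delta_i+\delta_i^2/\beta.$$
Then $\mathbb E\delta_0\le\beta$ and $\mathbb E\gamma_i\le2\beta$. With probability at least $0.95$,
$$\theta\le41\beta<1\qquad\text{and}\qquad\sum_i\gamma_i\varphi(\|t_i\|^2)\le80\beta\operatorname{cost}(V).$$

For $s\in V$, write $a_i-s=v+t_i$ with $v\in V$. Then
$$\bigl|\|\Pi(a_i-s)\|^2-\|a_i-s\|^2\bigr|\le\delta_0\|v\|^2+2\delta_i\|v\|\|t_i\|+\delta_i\|t_i\|^2\le\theta\|a_i-s\|^2+\gamma_i\|t_i\|^2.$$
Let $D_i=\operatorname{dist}(a_i,S)^2$ and $D_i'=\operatorname{dist}(\Pi a_i,\Pi S)^2$. Taking infima over $s\in S$ gives $|D_i'-D_i|\le\theta D_i+\gamma_i\|t_i\|^2$. Note that $D_i\ge\|t_i\|^2$, so $D_i=0$ implies $D_i'=0$.

The function $\varphi$ is nondecreasing and $\varphi(t)/t$ is nonincreasing. For $D_i>0$ it follows that
$$|\varphi(D_i')-\varphi(D_i)|\le\frac{\varphi(D_i)}{D_i}\,|D_i'-D_i|\le\theta\varphi(D_i)+\gamma_i\varphi(\|t_i\|^2).$$
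Sum over $i$ and use $\operatorname{cost}(V)\le\operatorname{cost}(S)$. ∎

**Theorem 5.** *For each of the following problems, a single-pass algorithm returns a solution of cost at most $(1+\varepsilon)\mathrm{OPT}$ with probability at least $2/3$.*

*(a) For $\ell_p$ subspace approximation with $0<p<2$, it stores $O(m\bar k/\varepsilon)+O_p(\bar k^4/\varepsilon^{10})$ numbers.*

*(b) For Euclidean $\bar k$-median, it stores $O(m\bar k/\varepsilon)+\mathrm{poly}(\bar k,1/\varepsilon,\log n)$ numbers.*

*These bounds concern the pass over the data. We do not bound the cost of the final search.*

*Proof.* We may assume $\varepsilon\le1/2$. Run Boosted Frequent Directions with $\delta=0.1$ and $k=O(\bar k/\varepsilon)$. In parallel, and independently, summarize the vectors $\Pi a_i$.

For (b), the summary is Chen's streaming coreset [2]. It uses $\mathrm{poly}(m',\bar k,1/\varepsilon,\log n)$ memory. With probability at least $0.9$, it preserves the cost of every set of $\bar k$ centers in $\mathbb R^{m'}$ within $1\pm\varepsilon$.

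For (a), we use the median estimator of Indyk [12]. Maintain $v_j=\sum_i\zeta_{ij}\Pi a_i$ for $j=1,\dots,N$, with $N$ odd. The $\zeta_{ij}$ are independent symmetric $p$-stable variables, scaled so that $|\zeta|$ has median 1. Define
$$\psi(y)=\sum_i|\langle y,\Pi a_i\rangle|^p,\qquad\hat\psi(y)=\operatorname{median}_j|\langle y,v_j\rangle|^p.$$
By stability, $|\langle y,v_j\rangle|^p$ has the law of $\psi(y)|\zeta|^p$. The density of $\zeta$ is continuous and positive. Hence there is $\alpha=\Omega_p(\varepsilon)$ such that
$$\Pr[|\zeta|^p\le1-\varepsilon]<\tfrac12-\alpha,\qquad\Pr[|\zeta|^p\le1+\varepsilon]>\tfrac12+\alpha.$$

The slabs $\{v:|\langle y,v\rangle|\le t\}$ have VC dimension $O(m')$. For a suitable $N=O(m'/\alpha^2)$, with probability at least $0.9$, the empirical frequency of every slab is within $\alpha$ of its probability [24, Theorem 8.3.23]. On this event $\hat\psi(y)$ is within a factor $1\pm\varepsilon$ of $\psi(y)$ for all $y$. This includes the case $\psi(y)=0$, in which both vanish.

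For a subspace $F\subseteq\mathbb R^{m'}$ and a standard Gaussian vector $g$,
$$\sum_i\operatorname{dist}(\Pi a_i,F)^p=\frac{\mathbb E\,\psi((I-P_F)g)}{\mathbb E|g_1|^p}.$$
Replacing $\psi$ by $\hat\psi$ therefore estimates the cost of every $F$ within $1\pm\varepsilon$. This summary has $m'N=O_p(\bar k^4/\varepsilon^{10})$ entries.

In both cases, return the shape $S\subseteq V$ that minimizes the estimated cost of $\Pi S$. The subspace $V$ is independent of $\Pi$, so Lemma 4 applies. With probability at least $0.75$, the conclusions of Theorem 2 and Lemma 4 hold and the summary is accurate. Then
$$\operatorname{cost}(S)\le\Bigl(\frac{1+\varepsilon}{1-\varepsilon}\Bigr)^2\operatorname{cost}(P_VS^*)\le(1+O(\varepsilon))\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ completes the proof. ∎

For fixed $p$, small $\varepsilon$ and $m\ge\bar k^3/\varepsilon^9$, part (a) matches Theorem 1 up to a constant and the word size. A polynomial-time final search should not be expected in general, since for $1\le p<2$ the problem is NP-hard at inverse-polynomial accuracy [3].

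If we use Theorem 4 in place of Theorem 2, all the sketches in part (a) are linear in $A$. The same memory bound then holds under arbitrary additive updates to the entries, provided that the random numbers attached to a column can be looked up without being stored. A bound of the form $O(m\bar k/\varepsilon)+\mathrm{poly}(\bar k/\varepsilon)$ under such updates was previously known for $p=2$ [1].
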